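\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Herm}{\operatorname{Re}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\val}{\mathfrak v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Solving Sparse SDPs with Matrix Inequality Constraints in Sublinear Time:\\ A Sampling Algorithm for Two Matrix Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

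\begin{document}
\maketitle

\begin{abstract}
We give a sublinear-time classical solver for sparse semidefinite programs whose constraints are themselves matrix inequalities. Brand\~ao, Dalzell, Gily\'en and Vasconcelos (2026) handle $m$ scalar constraints on an $n\times n$ matrix in time $\tO(ns\gamma^{4.5}+ms\gamma^2)$, where $s$ is the row sparsity and $\gamma=Rr/\varepsilon$ is the inverse accuracy scaled by the primal and dual radii. Their problem is the diagonal case of an $m\times m$ matrix inequality. We remove the diagonal hypothesis and obtain time $\tO((n+m)s\gamma^3)$ on an input with up to $nms$ entries. The same bound holds for quantum zero-sum games with a sparse payoff observable. If the inequality splits into blocks of size $d$, the time is $\tO(ns\gamma^3+ms\gamma^2\min\{d,\gamma\})$. Moreover, $s$ can be replaced by $\lceil s\rho^2\rceil$, where $\rho\le1$ bounds the Euclidean norm of the off-diagonal part of each row. For entries of size $O(1/s)$, the dependence on sparsity disappears.

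The main new tool estimates a matrix-valued expectation in operator norm from a few samples per row. Coordinate sampling controls only one of the two matrix variances that this requires. We show that a suitable triangular part of the estimator controls both.
\end{abstract}

\section{Introduction}

Many semidefinite programs (SDPs) come with constraints in the semidefinite order. Examples include spectral bounds on a linear image of the variable and the equilibrium conditions of games with quantum strategies~\cite{JW09}. We study the primal problem
\begin{equation}\label{eq:primal}
\OPT=\max_{X\succeq0}\{\ip CX:\mathcal A(X)\preceq B\},\qquad \mathcal A(X)=\Tr_1[A(X\otimes I)],
\end{equation}
and its dual
\begin{equation}\label{eq:dual}
\OPT=\min_{Y\succeq0}\{\ip BY:\mathcal A^*(Y)\succeq C\}.
\end{equation}
Here $X,C$ are $n\times n$, $Y,B$ are $m\times m$, and $A$ acts on $\C^n\otimes\C^m$. All are Hermitian. Every linear map between Hermitian matrices has the form $\mathcal A$. We assume strong duality and supplied bounds $R,r\ge1$ on the traces of an optimal primal and dual solution. The data are normalized by $\|A\|,\|C\|\le1$ and $\|B\|\le R$. They have at most $s$ nonzero entries per row and are read through a sparse-row oracle. An \emph{$\varepsilon$-solution} is a possibly implicit matrix $X\succeq0$ with
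\[
\Tr X\le R,\qquad \ip CX\ge\OPT-\varepsilon,\qquad \mathcal A(X)\preceq B+(\varepsilon/r)I.
\]
Put $\gamma=Rr/\varepsilon$, and assume $\gamma\ge1$.

Scalar constraints $\ip{A_j}X\le b_j$ correspond to
\begin{equation}\label{eq:scalar}
A=\sum_{j=1}^m A_j\otimes e_je_j^\dagger,\qquad B=\operatorname{diag}(b).
\end{equation}
This $A$ is $s$-row-sparse with norm at most one exactly when every $A_j$ is, and $|b_j|\le R$ is then no restriction. For this case, the main theorem of Brand\~ao, Dalzell, Gily\'en and Vasconcelos~\cite[Theorem 7.1]{BDGV26} gives running time
\begin{equation}\label{eq:old}
\tO\bigl(ns\min\{\gamma^2,m,n/s\}\gamma^{2.5}+ms\gamma^2\bigr).
\end{equation}
Its dependence on $n$ and $m$ is additive, although the input can have $nms$ entries.

Their algorithm relies on \eqref{eq:scalar}. The dual variable is a probability vector, and each round samples one constraint from it. A general instance of \eqref{eq:primal} has the same input size but no list of constraints to sample. The usual conversion to scalar form introduces $m^2$ equations and a slack matrix whose trace can be of order $mR$, so it destroys sublinearity. This leads to the question of this paper:
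\begin{quote}
\emph{Does additive dependence on the two dimensions survive when the dual variable is also a matrix?}
\end{quote}
It does, and with a smaller power of $\gamma$ in the leading term. We solve \eqref{eq:primal} in time
\[
\tO\bigl((n+m)\sigma\gamma^3\bigr),\qquad \sigma:=\lceil s\rho^2\rceil\le s .
\]
Here $\rho\in(0,1]$ is a supplied bound on the Euclidean norm of the off-diagonal part of each row of $A$, $B/R$ and $C$. The choice $\rho=1$ is always valid.

\subsection{Comparison with Prior Works}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Constraints & Paper & Runtime, up to logarithms\\
\midrule
Scalar, diagonal data & Grigoriadis--Khachiyan~\cite{GK95} & $(n+m)\gamma^2$\\
Scalar & Carmon et al.~\cite{CDST19} & $nms\gamma^2+\min\{nms,n^2\}\gamma^{2.5}$\\
Scalar & Brand\~ao et al.~\cite{BDGV26} & $ns\gamma^{4.5}+ms\gamma^2$\\
\midrule
Matrix & Jain--Watrous~\cite{JW09} & $\gamma^2$ exact iterations\\
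Matrix & Vasconcelos et al.~\cite{VVM23} & $\gamma$ exact iterations\\
Matrix & Theorem~\ref{thm:main} & $(n+m)\sigma\gamma^3$\\
Matrix, blocks of size $d$ & Theorem~\ref{thm:main} & $n\sigma\gamma^3+m\sigma\gamma^2\min\{d,\gamma\}$\\
\bottomrule
\end{tabular}
\caption{Solvers for the associated zero-sum games. An exact iteration applies the whole payoff operator and computes matrix exponentials. The entry for~\cite{BDGV26} is \eqref{eq:old} for $\gamma^2\le\min\{m,n/s\}$.}
\label{tab}
\end{table}

The closest earlier work is~\cite{BDGV26}. We take from it the access model, the reduction to games and the coordinate-sampling identity. The earlier sublinear solver of Garber and Hazan~\cite{GH16} also treats scalar constraints, and its cost depends on their Frobenius norms. The methods in Table~\ref{tab} that allow two matrix players read the entire input. We know of no previous bound additive in $n$ and $m$ for general sparse instances of \eqref{eq:primal}.

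Our theorem includes \eqref{eq:scalar} as the case $d=1$. There its bound is at most \eqref{eq:old} whenever $\min\{m,n/s\}\ge\sqrt\gamma$. Replacing $s$ by $\sigma$ is a further gain in that case. For example, normalized adjacency matrices of regular graphs have $\sigma=1$, whatever the degree.

\subsection{Main Result 1: Sampling Matrix-Valued Expectations}

If one player uses the pure state $\phi$ in a game with payoff operator $W$, the other faces the matrix $G=(I\otimes\phi)^\dagger W(I\otimes\phi)$.

\begin{theorem}[Informal partial expectation estimator]\label{thm:informal1}
Let $W$ be sparse and Hermitian with $\|W\|\le1$, and let $\phi\in\C^m$ be an explicit unit vector. In time $\tO(m+n\sigma/\alpha^2)$ one can compute a sparse Hermitian matrix that is, with high probability, within $\alpha$ of $G$ in operator norm.
\end{theorem}

The direct extension of the estimator in~\cite{BDGV26} draws $j$ with probability $|\phi_j|^2$ and returns $\widehat G=(I\otimes e_j)^\dagger W(I\otimes\phi)/\phi_j$. This is unbiased and satisfies $\E\widehat G^\dagger\widehat G\preceq I$. However, $\E\widehat G\widehat G^\dagger$ can have norm $n$. Take $m=n$, let $W$ swap the tensor factors, and let $\phi$ be uniform. Then $s=1$ and $\widehat G=\sqrt n\,\phi e_j^\dagger$, so an average of $k$ samples has norm at least $\sqrt{n/k}$. Drawing a separate $j$ for each row is not enough either. If $\phi$ has half its mass on one coordinate and is otherwise uniform, that row has variance of order $n$.

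We use the fact that $G$ is Hermitian, so each off-diagonal entry can be learned from either of two rows. The one-sided bound implies that in every principal submatrix at least half the rows have constant variance. We make those rows responsible for their entries, delete them, and repeat. The procedure resembles a degeneracy ordering of a sparse graph~\cite{MB83}. It stops after $O(\log n)$ stages and makes both variances logarithmic.

\subsection{Main Result 2: A Sublinear-Time Solver with Two Matrix Players}

\begin{theorem}[Informal solver]
Suppose the inequality in \eqref{eq:primal} is block diagonal with blocks of size at most $d$, where $d=m$ is allowed. With high probability, an $\varepsilon$-solution can be found in time
\[
\tO\bigl(n\sigma\gamma^3+m\sigma\gamma^2\min\{d,\gamma\}\bigr).
\]
It is represented by $\tO(\gamma)$ exponentials of stored sparse matrices. In additional time $\tO(n\sigma\gamma^{3.5})$ it can be replaced by $\tO(\gamma^{1.5})$ explicit rank-one terms.
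\end{theorem}

For comparison, \cite{BDGV26} returns $\tO(\gamma^2)$ rank-one terms.

The solver runs $\tO(\gamma)$ rounds of optimistic matrix multiplicative weights~\cite{RS13,VVM23}. Optimistic dynamics in zero-sum games have a bounded sum of squared steps~\cite{APFS22}. We need such a bound at every time scale, and obtain it by averaging each Hamiltonian with earlier ones at dyadic distances. The Gibbs states can then be tracked with $\tO(\gamma)$ exponential--vector products in total. For the tracking we adapt Hutch++ deflation~\cite{MMMW21} and the tree of differences from dynamic trace estimation~\cite{DM21,WZZ22} to matrix-valued observables.

Each product costs $\tO(n\sigma\gamma^2)$. This step combines rational approximation~\cite{SSV75,OSV12} with stochastic shift-and-invert solves~\cite{GHJ16}. Such solves were used in online eigenvector learning by Allen-Zhu and Li~\cite{AL17}.

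\subsection{Discussion}

Scalar instances already require $\Omega(n+m)$ classical queries at constant accuracy; see~\cite{BDGV26}. Our dependence on the dimensions is therefore optimal up to logarithms. We do not prove that the powers of $\gamma$ are optimal. When $\min\{m,n/s\}<\sqrt\gamma$, the bound \eqref{eq:old} can be smaller than ours on scalar instances. Like~\cite{BDGV26}, we count exact arithmetic operations and do not study bit complexity.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the model and the reductions. Sections~\ref{sec:sampler}, \ref{sec:exp} and~\ref{sec:track} develop the estimator, the exponential--vector products and the tracking procedure. Section~\ref{sec:solver} states and proves the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Vectors carry the Euclidean norm. A density matrix is positive semidefinite with trace one. Write $\ip XY=\Tr(X^\dagger Y)$ and $\Herm M=(M+M^\dagger)/2$. For any square $M$ and Hermitian $H_1,\dots,H_k$,
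\begin{equation}\label{eq:squares}
(M+M^\dagger)^2\preceq2(MM^\dagger+M^\dagger M),\qquad \Bigl(\sum_iH_i\Bigr)^2\preceq k\sum_iH_i^2.
\end{equation}

Throughout, $N=n+m+1$, the number of rounds is $T=2^L$, and $\delta\in(0,1)$ is the failure probability. Put $\Lambda=\lceil C_0\log(NT/\delta)\rceil$ for a large constant $C_0$. We will have $T\ge\Lambda$. A probability is \emph{negligible} if it is at most $(NT)^{O(1)}e^{-\Lambda}$. The notation $\tO$ hides powers of $\Lambda$.

A \emph{factored matrix} is a Hermitian matrix stored as a list $\sum_c\omega_cu_cv_c^\dagger$, with $\omega_c\ge0$ and unit vectors $u_c,v_c$. Its \emph{weight} is $\omega=\sum_c\omega_c$, which bounds its trace norm. We store prefix sums of the $\omega_c$ and of the squared coordinates of each vector. These take linear time to build and allow sampling in logarithmic time.

\subsection{Random Probes and Concentration}

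A \emph{probe} is a vector $g$ with independent entries uniform on $\{1,\mathrm i,-1,-\mathrm i\}$. Since $\E g_a=\E g_a^2=0$, expanding entries gives
\begin{equation}\label{eq:probe}
\E gg^\dagger=I,\qquad \E[gg^\dagger Kgg^\dagger]=K+(\Tr K)I-\operatorname{diag}(K).
\end{equation}
In particular, $\E\|Pg\|^4\le2\|P\|_F^4$. Hoeffding's inequality, applied to each coordinate, gives $\|Pg\|^2\le O(\Lambda)\|P\|_F^2$ except with negligible probability.

Our matrix concentration tool is a form of Tropp's Freedman inequality~\cite{Tro11}.

\begin{lemma}\label{lem:conc}
Let $\Xi_1,\dots,\Xi_k$ be an adapted sequence of square-integrable Hermitian matrices of dimension at most $N$, with $\Xi_i\preceq\beta I$ for a fixed $\beta>0$. With probability at least $1-Ne^{-\Lambda}$,
\[
\sum_i\Xi_i\preceq\sum_i\E_{i-1}\bigl[\Xi_i+\Xi_i^2/\beta\bigr]+\beta\Lambda I .
\]
\end{lemma}

\begin{proof}
By Lieb's theorem, $K\mapsto\Tr\exp(H+\log K)$ is concave on positive definite matrices. Hence $\Tr\exp\sum_{i\le t}(\Xi_i/\beta-\log\E_{i-1}e^{\Xi_i/\beta})$ is a supermartingale with initial value at most $N$. By Markov's inequality, the final exponent is $\preceq\Lambda I$ with the stated probability. Now use $\log K\preceq K-I$, and $e^x\le1+x+x^2$ for $x\le1$.
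\end{proof}

We sometimes replace a Hermitian random matrix $\Xi$ by zero on an event $\mathcal E$. This does not increase $\E\Xi^2$. By Cauchy--Schwarz, it changes the mean by
\begin{equation}\label{eq:trunc}
\|\E[\Xi\mathbf 1_{\mathcal E}]\|\le\bigl(\Pr[\mathcal E]\,\|\E\Xi^2\|\bigr)^{1/2}.
\end{equation}

\subsection{Sparse-Row Oracle and Row Samplers}

At unit cost, the oracle returns a requested entry or the position of the $k$th nonzero entry in a requested row. It returns a null symbol if there is no such position. We use the oracle only through the following interface.

\begin{definition}
A \emph{row sampler of cost $\sigma$} for a Hermitian matrix $W$ takes a row index $x$. In time $O(\sigma)$ it returns a random row vector $w_x$ with $O(\sigma)$ nonzero entries, such that
\[
\E w_x=e_x^\dagger W,\qquad \sum_x\E w_x^\dagger w_x\preceq2I .
\]
\end{definition}

\begin{lemma}\label{lem:rows}
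Let $W$ be Hermitian and $s$-row-sparse, with $\|W\|\le1$ and off-diagonal row norms at most $\rho$. Then $W$ has a row sampler of cost $\sigma=\lceil s\rho^2\rceil$.
\end{lemma}

\begin{proof}
Choose one of the $s$ slots of row $x$ uniformly. If it holds a column $y\ne x$, take $sW_{xy}e_y^\dagger$; otherwise take zero. Let $w_x$ be $W_{xx}e_x^\dagger$ plus the average of $\sigma$ independent such draws. It is unbiased, and
\[
\sum_x\E w_x^\dagger w_x\preceq W^2+\frac s\sigma\sum_y\sum_{x\ne y}|W_{xy}|^2e_ye_y^\dagger\preceq(1+s\rho^2/\sigma)I.\qedhere
\]
\end{proof}

Row samplers are preserved, with the same cost up to constants, by negation, direct sums, tensoring with an identity, and averaging two matrices.

\subsection{The Zero-Sum Game Framework}

Let $W$ be Hermitian on $\C^n\otimes\C^m$ with $\|W\|\le1$. Define
\[
\Phi(Y)=\Tr_2[W(I\otimes Y)],\qquad \Psi(X)=\Tr_1[W(X\otimes I)].
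\]
Thus $\Phi(uv^\dagger)=(I\otimes v)^\dagger W(I\otimes u)$ and $\|\Phi(Y)\|\le\|Y\|_1$, and likewise for $\Psi$. We write $\Psi_V$ when $W$ is replaced by another operator $V$, whose second factor may have any dimension. For example, $\Psi_V=\Tr$ when that dimension is one and $V=I$.

The players choose density matrices $X$ and $Y$, with payoff $\ip{\Phi(Y)}X=\ip Y{\Psi(X)}$. The value $\val=\max_X\min_Y\ip{\Phi(Y)}X$ lies between the two terms of
\[
\Gap(X,Y)=\lambda_{\max}(\Phi(Y))-\lambda_{\min}(\Psi(X)).
\]
We say that $W$ has \emph{block sizes} $d_X,d_Y$ if we are given partitions of $[n]$ and $[m]$ into parts of at most these sizes, such that $W_{(a,j),(b,k)}=0$ unless $a,b$ share a part and $j,k$ share a part. The sizes $n,m$ are always valid. Scalar constraints have $d_Y=1$.

We use the symmetrization of Gale, Kuhn and Tucker~\cite{GKT50}. For Hermitian $Z=X\oplus Y\oplus z$ on $\C^N$, put $x=\Tr X$, $y=\Tr Y$ and
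\begin{equation}\label{eq:F}
\cF(Z)=\bigl(\Phi(Y)+(2y-z)I\bigr)\oplus\bigl(-\Psi(X)+(z-2x)I\bigr)\oplus(x-y).
\end{equation}
This map is linear and satisfies
\begin{equation}\label{eq:skew}
\ip{\cF(Z)}Z=0,\qquad \|\cF(Z)\|\le3\|Z\|_1 .
\end{equation}

\begin{lemma}\label{lem:sym}
Let $Z=X\oplus Y\oplus z$ be a density matrix with $\cF(Z)\preceq\alpha I$, where $0\le\alpha\le1/24$. Then $x\ge1/8$ and $y\ge1/12$. Both $\Gap(X/x,Y/y)$ and $|z/x-2-\val|$ are at most $116\alpha$.
\end{lemma}

\begin{proof}
The three blocks give $y\le z+\alpha$, $z\le3x+\alpha$ and $x\le y+\alpha$. Hence $1=x+y+z\le7x+3\alpha$, and the lower bounds follow. The first two blocks also give
\[
\frac{z-\alpha}x-2\le\lambda_{\min}(\Psi(X/x))\le\val\le\lambda_{\max}(\Phi(Y/y))\le\frac{z+\alpha}y-2.
\]
The outer terms differ by $z(x-y)/(xy)+\alpha/y+\alpha/x\le116\alpha$. The left one is $z/x-2-\alpha/x$, which proves the last claim.
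\end{proof}

\subsection{Mapping SDPs to Zero-Sum Games}

The reduction in~\cite[Section 2.6]{BDGV26} extends to matrix constraints.

\begin{proposition}\label{prop:reduction}
An $\varepsilon$-solution of \eqref{eq:primal}, and $\OPT$ to within $\varepsilon$, can be obtained from $O(\log(2+R/\varepsilon))$ games on $\C^{n+1}\otimes\C^{m+1}$. Each must be solved to gap and value error $\alpha=1/(12\gamma)$. The games have row samplers of cost $O(\sigma)$ and inherit any block structure common to $A,B,C$.
\end{proposition}

\begin{proof}
For $\kappa\in[-R,R]$, let $W'=I\otimes(B\oplus(-\kappa))/R$. Let $W''$ act as $-A$ on $\C^n\otimes\C^m$, as $C$ on $\C^n\otimes e_{m+1}$, and as zero elsewhere. Take $W=(W'+W'')/2$, with the new coordinates as singleton blocks. If $X/R$ is the leading $n\times n$ block of a density matrix $X'$, then
\[
2R\,\Psi(X')=(B-\mathcal A(X))\oplus(\ip CX-\kappa).
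\]
Accept $\kappa$ if the estimated value is at least $-\alpha$. Every $\kappa\le\OPT$ has $\val\ge0$ and is accepted. For an accepted $\kappa$, the returned strategy has $\Psi(X')\succeq-3\alpha I$. Therefore
\[
\mathcal A(X)\preceq B+\frac{\varepsilon}{2r}I,\qquad \kappa-\frac\varepsilon2\le\ip CX\le\OPT+\frac\varepsilon2 .
\]
The last inequality comes from pairing the first with an optimal solution of \eqref{eq:dual}. Start from the accepted value $-R$ and bisect $[-R,R]$ down to width $\varepsilon/2$. The largest accepted $\kappa$ is at least $\OPT-\varepsilon/2$. Return it with its matrix $X$.
\end{proof}

\section{A Row-Sampling Estimator for Partial Expectations}\label{sec:sampler}

We state the results of this section for $\Phi$. They hold for $\Psi$ after exchanging the two factors. The first lemma is a row-by-row version of the coordinate estimator in~\cite[Section 3]{BDGV26}.

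\begin{lemma}[One-sided variance]\label{lem:oneside}
Let $W$ have a row sampler of cost $\sigma$, and let $Y$ be factored with weight $\omega$. For each $a\in[n]$, one can sample in time $\tO(\sigma)$ a row vector $h_a$ with $O(\sigma)$ nonzero entries, such that
\[
\E h_a=e_a^\dagger\Phi(Y),\qquad \sum_a\E h_a^\dagger h_a\preceq2\omega^2I .
\]
\end{lemma}

\begin{proof}
Draw $c$ with probability $\omega_c/\omega$, then $j$ with probability $|v_c(j)|^2$. Return $h_a=\omega\,w_{(a,j)}(I\otimes u_c)/v_c(j)$. Conditionally on $c$, its mean is
\[
\omega\sum_j\overline{v_c(j)}\,(e_a\otimes e_j)^\dagger W(I\otimes u_c)=\omega\,e_a^\dagger\Phi(u_cv_c^\dagger).
\]
In the second moment the probability of $j$ cancels the denominator, so
\[
\sum_a\E[h_a^\dagger h_a\mid c]\preceq\omega^2(I\otimes u_c)^\dagger\Bigl(\sum_x\E w_x^\dagger w_x\Bigr)(I\otimes u_c)\preceq2\omega^2I.\qedhere
\]
\end{proof}

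\begin{theorem}[Hermitian estimator]\label{thm:sampler}
In the setting of Lemma~\ref{lem:oneside}, there is a procedure with running time $\tO(n\sigma T\min\{d_X,T\})$ and the following guarantee. It begins with a pilot stage that fails with negligible probability. Given a successful pilot, it outputs independent Hermitian matrices $M_i$, each with $O(\sigma)$ nonzero entries, such that
\begin{equation}\label{eq:atoms}
\|M_i\|=O(\omega),\qquad \sum_i\E M_i^2\preceq O\Bigl(\frac{\omega^2\Lambda}T\Bigr)I,\qquad \Bigl\|\sum_i\E M_i-\Phi(Y)\Bigr\|=O\Bigl(\frac{\omega\sqrt\Lambda}T\Bigr).
\end{equation}
If $d_X>T$, there are $nT$ such matrices. If $d_X\le T$, they are block diagonal.
\end{theorem}

\begin{proof}
Rescale so that $2\omega^2=1$. Write $G=\Phi(Y)$ and $J=1+\lfloor\log_2n\rfloor$. We first find an integer $q\ge T$ and real diagonal matrices $\Theta_a$ such that
\begin{enumerate}
\item[(a)] $(\Theta_a)_{bb}+(\Theta_b)_{aa}=1$ whenever $G_{ab}\ne0$;
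\item[(b)] $\sum_a\Theta_a\E[h_a^\dagger h_a]\Theta_a\preceq JI$;
\item[(c)] $\E\min\{\|h_a\Theta_a\|^2,q^2\}\le4q/T$ for every $a$.
\end{enumerate}
Let $I_K$ denote the coordinate projection onto $K\subseteq[n]$. For every $K$, Lemma~\ref{lem:oneside} gives
\begin{equation}\label{eq:hered}
\sum_{a\in K}\E\|h_aI_K\|^2\le\Tr I_K=|K|.
\end{equation}

\emph{Small blocks.} If $d_X\le T$, take $q=d_XT$ and $\Theta_a=I_K/2$, where $K$ is the block containing $a$. Property (a) holds because $G$ is block diagonal. The rows in $K$ contribute at most $I_K/4$ to the sum in (b). Property (c) follows from \eqref{eq:hered}. No pilot is needed.

\emph{Large blocks.} Otherwise take $q=T$ and $K_1=[n]$. Given a nonempty $K_\ell$, estimate
\[
\mu_a=\E\min\{\|h_aI_{K_\ell}\|^2,T^2\},\qquad a\in K_\ell,
\]
from $O(T^2\Lambda)$ fresh samples each. Let $K_{\ell+1}$ consist of the rows whose estimate exceeds $3$. By Chernoff's bound, except with negligible probability, all rows with $\mu_a\le2$ are removed and all removed rows have $\mu_a\le4$. By \eqref{eq:hered}, at least half the rows are then removed. So there are at most $J$ stages, and they cost $\tO(n\sigma T^2)$ in total.

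For $a\in K_\ell\setminus K_{\ell+1}$, put $\Theta_a=(I_{K_\ell}+I_{K_{\ell+1}})/2$. Its entry at $b$ is $0$, $1/2$ or $1$ according as $b$ was removed before, with or after $a$. This proves (a). Rows removed together share the same $\Theta_a$, so each stage contributes at most $I$ to (b). Finally, $\|h_a\Theta_a\|\le\|h_aI_{K_\ell}\|$ proves (c).

\emph{The output.} Let $f_a=h_a\Theta_a$ if this vector has norm at most $q$, and $f_a=0$ otherwise. For each $a$, output $q$ independent copies of
\[
(e_af_a+f_a^\dagger e_a^\dagger)/q .
\]
This costs $\tO(nq\sigma)$, and each matrix has norm at most $2$. By \eqref{eq:squares}, (b) and (c),
\[
\sum_i\E M_i^2\preceq\frac2q\sum_a\E\bigl[\|f_a\|^2e_ae_a^\dagger+f_a^\dagger f_a\bigr]\preceq\frac{8+2J}T\,I.
\]
By (a), $G-\sum_i\E M_i=E+E^\dagger$, where $E=\sum_ae_a\E[h_a\Theta_a-f_a]$. By (c), a row is discarded with probability at most $4/(qT)\le4/T^2$. For a unit vector $v$, Cauchy--Schwarz and (b) now give
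\[
\|Ev\|^2\le\frac4{T^2}\sum_a\E|h_a\Theta_av|^2\le\frac{4J}{T^2}.
\]
Since $J=O(\Lambda)$, undoing the rescaling proves \eqref{eq:atoms}.
\end{proof}

To obtain Theorem~\ref{thm:informal1}, take $Y=\phi\phi^\dagger$, run one pilot, and average $T$ independent outputs. Apply Lemma~\ref{lem:conc} to the centered summands, with both signs and $\beta=\Theta(1/T)$. The error is $O(\Lambda/T)$ and the time is $\tO(m+n\sigma T^2)$.

\section{Matrix-Exponential--Vector Products}\label{sec:exp}

Our Hamiltonians are sums of matrices from Theorem~\ref{thm:sampler}. Their exponentials can be applied in time nearly linear in the length of the sum.

\begin{fact}[\cite{SSV75}; see also \cite{OSV12}]\label{fact:rational}
For each $k\ge1$ there is a polynomial $p_k$ of degree at most $k$ with $\sup_{x\ge0}|e^{-x}-p_k((1+x/k)^{-1})|=O(k2^{-k})$.
\end{fact}

One may use the Chebyshev interpolant of $u\mapsto e^{k-k/u}$ on $[0,1]$, which loses only a factor $O(\log(k+1))$. This polynomial is uniformly bounded on $[0,1]$, so its coefficients have size $e^{O(k)}$.

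\begin{proposition}\label{prop:exp}
Let $H=\theta I+\sum_iM_i$ be a stored sum of at most $nT^2$ Hermitian $n\times n$ matrices, each with $O(\sigma)$ nonzero entries. Suppose that, for a known $\Gamma\ge1$,
\[
\sum_iM_i^2\preceq\Gamma I,\qquad -\Gamma TI\preceq H\preceq I.
\]
For $\xi=(NT)^{-O(1)}$, one can compute $e^{H/2}v$ to error $\xi\|v\|$ in time $\tO(\Gamma n\sigma T^2)$, with negligible failure probability.
\end{proposition}

\begin{proof}
Apply Fact~\ref{fact:rational} to $(I-H)/2$ with $k=O(\Lambda)$, and put $K=I+(I-H)/(2k)$. Then $I\preceq K\preceq2\Gamma TI$. By Horner's rule, it suffices to solve $k$ systems in $K$ to relative error $\xi e^{-O(k)}$.

Pad the sum with zeros to length $nT^2$. Let $\widehat H$ be $\theta I$ plus $T^2$ times the sum of $n$ independent uniformly chosen terms, and define $\widehat K$ from $\widehat H$. A product with $\widehat K$ costs $O(n\sigma)$, and
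\[
\E\widehat K=K,\qquad \E(\widehat K-K)^2\preceq T^2\sum_iM_i^2\preceq\Gamma T^2I.
\]
To approximate $x^*=K^{-1}b$, start at $x=0$ and iterate $x^+=x-\alpha(\widehat Kx-b)$, with fresh samples and $\alpha=1/(32\Gamma T^2)$. Then
\[
\E\|x^+-x^*\|^2\le(1-\alpha)\|x-x^*\|^2+\frac\alpha{32}\|x\|^2
\le\Bigl(1-\frac{15\alpha}{16}\Bigr)\|x-x^*\|^2+\frac\alpha{16}\|x^*\|^2 .
\]
After $\lceil2/\alpha\rceil$ steps, the mean squared error is at most $\|x^*\|^2/4$. Compute the residual exactly, at cost $O(n\sigma T^2)$, and repeat on the residual system. Each repetition divides the mean squared error by four. After $O(\Lambda)$ repetitions, Markov's inequality gives the required accuracy.
\end{proof}

\section{Tracking Gibbs States Against Matrix-Valued Observables}\label{sec:track}

Theorem~\ref{thm:sampler} needs a factored input. We now construct one for each member of a slowly changing sequence $S_t^2$. We assume that products $S_tv$ are available to error $\xi\|v\|$, where $\xi=(NT)^{-c}$ for a sufficiently large constant $c$. Write $\Pi^\perp=I-\Pi$.

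\subsection{Probe Variance and Deflation}

\begin{lemma}\label{lem:var}
Let $g$ be a probe, and let $V$ be Hermitian with $\|V\|\le1$. For all $n\times n$ matrices $P,Q$,
\[
\E\Bigl[\Psi_V\bigl(\Herm(P(gg^\dagger-I)Q^\dagger)\bigr)^2\Bigr]\preceq\tfrac12\bigl(\|P\|^2\|Q\|_F^2+\|Q\|^2\|P\|_F^2\bigr)I .
\]
\end{lemma}

\begin{proof}
Let $K=(Q\otimes I)^\dagger V(P\otimes I)$, with blocks $K_{ab}$ indexed by the first factor. Then
\[
\Delta:=\Psi_V(P(gg^\dagger-I)Q^\dagger)=\sum_{a\ne b}\overline{g_a}g_bK_{ab}.
\]
The variables $\overline{g_a}g_b$, over ordered pairs $a\ne b$, are orthonormal. Hence
\[
\E\Delta\Delta^\dagger\preceq\Tr_1(KK^\dagger)\preceq\|P\|^2\Tr_1(Q^\dagger Q\otimes I)=\|P\|^2\|Q\|_F^2I.
\]
Exchanging $P$ and $Q$ bounds $\E\Delta^\dagger\Delta$. Apply \eqref{eq:squares} to $\Herm\Delta$.
\end{proof}

Both operator norms occur in this bound, so we will deflate both factors.

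\begin{lemma}\label{lem:deflate}
Let $P$ be Hermitian and let $k\ge1$ be an integer. Compute $Pg_i$ to error $2\xi\|g_i\|$ for $p=8(k+1)\Lambda$ independent probes. Except with negligible probability, every orthogonal projection $\Pi$ whose range contains the computed vectors satisfies
\[
\|P\Pi^\perp\|^2\le\|P\|_F^2/k+1/T .
\]
\end{lemma}

\begin{proof}
Assume $P\ne0$. Put $\lambda=\|P\|_F^2/k$ and $K=(P^2+\lambda I)^{-1/2}P$, so that $\|K\|\le1$ and $\Tr K^2\le k$. By \eqref{eq:probe}, the matrices $\Xi_i=-Kg_ig_i^\dagger K$ have mean $-K^2$ and second moment at most $(k+1)K^2$. Lemma~\ref{lem:conc} with $\beta=2(k+1)$ gives $\sum_i\Xi_i\preceq-pK^2/2+pI/4$. Conjugating by $(P^2+\lambda I)^{1/2}$ yields
\[
P^2\preceq\lambda I+\frac4p\sum_i(Pg_i)(Pg_i)^\dagger .
\]
A unit vector $v$ in the range of $\Pi^\perp$ has $|v^\dagger Pg_i|\le2\xi\sqrt n$. Thus $\|Pv\|^2\le\lambda+16n\xi^2\le\lambda+1/T$.
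\end{proof}

\subsection{The Dyadic Estimator}

For $t\ge1$, let $\nu(t)$ be the exponent of the largest power of two dividing $t$. Put $t'=t-2^{\nu(t)}$.

\begin{theorem}[Tracking]\label{thm:track}
Let Hermitian $n\times n$ matrices $S_0,\dots,S_{T-1}$ with $\|S_t\|_F^2\le2$ arrive one at a time, possibly adaptively. They can be preprocessed on arrival, with negligible failure probability, using $\tO(T)$ products and $\tO(nT^2)$ further operations in total.

Once $S_t$ has arrived, a request for index $t$ costs $O(\Lambda)$ products and $\tO(nT)$ operations. It returns a factored matrix $\widetilde X_t$. Conditionally on the past and on successful preprocessing:
\begin{enumerate}
\item[(i)] $\|\widetilde X_t-\widehat X_t\|_1\le1/T$ for a random matrix $\widehat X_t$ with mean $S_t^2$;
\item[(ii)] $\E[\Psi_V(\widehat X_t-S_t^2)^2]\preceq v_tI$ for every Hermitian $V$ with $\|V\|\le1$;
\item[(iii)] the weight satisfies $\E\omega^2=O(\Lambda^2)$, and $\omega=O(\Lambda^2)$ except with negligible probability.
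\end{enumerate}
The number $v_t$ depends only on $S_0,\dots,S_t$, and
\begin{equation}\label{eq:vsum}
\sum_{t=0}^{T-1}v_t\le9\sum_{t=1}^{T-1}\|S_t-S_{t'}\|_F^2+O(\Lambda).
\end{equation}
\end{theorem}

\begin{proof}
For $u\ge1$, put $P_u=S_u-S_{u'}$, $Q_u=S_u+S_{u'}$ and $k_u=2^{\nu(u)}$. Put $P_0=Q_0=S_0$ and $k_0=T$. All these matrices have squared Frobenius norm at most $8$. The chain $\mathcal C(t)=\{t,t',t'',\dots,0\}$ has at most $L+1$ elements, and telescoping gives
\[
S_t^2=\sum_{u\in\mathcal C(t)}\Herm(P_uQ_u).
\]
For $t<T$, we have $u\in\mathcal C(t)$ exactly when $u\le t<u+k_u$.

When $S_u$ arrives, apply Lemma~\ref{lem:deflate} to both $P_u$ and $Q_u$ with $k=k_u$. Let $\Pi_u$ project onto the joint span of the computed vectors. It has rank $O(k_u\Lambda)$, and
\[
\|P_u\Pi_u^\perp\|^2\le\|P_u\|_F^2/k_u+1/T,\qquad \|Q_u\Pi_u^\perp\|^2\le9/k_u .
\]
Store an orthonormal basis of its range and the products of $P_u,Q_u$ with that basis. Since $\sum_uk_u=O(TL)$ and $k_u\le T$, the preprocessing has the stated cost.

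On a request, draw fresh independent probes $g_u$ and set
\[
\widehat X_t=\sum_{u\in\mathcal C(t)}\Herm\Bigl(P_u\bigl(\Pi_u+\Pi_u^\perp g_ug_u^\dagger\Pi_u^\perp\bigr)Q_u\Bigr).
\]
This is unbiased. It is a sum of $\tO(T)$ terms $\Herm((P_ub)(Q_ub)^\dagger)$ with $\|b\|\le\sqrt n$. Let $\widetilde X_t$ be the same list with computed products. For our choice of $\xi$, this changes the matrix in trace norm, and the weight, by at most $1/T$. This proves (i).

By independence and Lemma~\ref{lem:var}, (ii) holds with
\[
v_t=\sum_{u\in\mathcal C(t)}\bigl(9\|P_u\|_F^2/k_u+4/T\bigr).
\]
Each $u$ lies in at most $k_u$ chains, which gives \eqref{eq:vsum}.

The basis vectors at $u$ contribute at most $\|P_u\|_F\|Q_u\|_F\le8$ to the weight. The probe contributes $\|P_u\Pi_u^\perp g_u\|\,\|Q_u\Pi_u^\perp g_u\|$. By the bounds after \eqref{eq:probe}, this has second moment $O(1)$ and is $O(\Lambda)$ except with negligible probability. Summing over the chain proves (iii).
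\end{proof}

\section{The Stochastic Solver with Two Matrix Players}\label{sec:solver}

\begin{theorem}[Main theorem]\label{thm:main}
Let $W$ be Hermitian on $\C^n\otimes\C^m$, with $\|W\|\le1$, block sizes $d_X,d_Y$ and a row sampler of cost $\sigma$. In particular, $\sigma=s$ is valid for every $s$-row-sparse $W$. Let $\gamma\ge1$. There is an algorithm that runs in time
\begin{equation}\label{eq:time}
\tO\Bigl(\sigma\gamma^2\bigl(n\min\{d_X,\gamma\}+m\min\{d_Y,\gamma\}\bigr)\Bigr)
\end{equation}
and, with probability at least $1-\delta$, returns density matrices $X^{\rm out},Y^{\rm out}$ and a number $\widehat\val$ with
\[
\Gap(X^{\rm out},Y^{\rm out})\le1/\gamma,\qquad |\widehat\val-\val|\le1/\gamma .
\]
Each strategy is represented as a normalized sum of $\tO(\gamma)$ exponentials of stored matrices. With the same guarantee and $\tO(n\sigma\gamma^{3.5})$ additional time, $X^{\rm out}$ can instead be given as a sum of $\tO(\gamma^{1.5})$ explicit positive semidefinite rank-one matrices. The same holds for $Y^{\rm out}$ with $m$ in place of $n$.
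\end{theorem}

\subsection{The Stochastic Algorithm}

For large constants $C_1$ and then $C_2$, put $\beta=C_1\Lambda^3$ and $\eta=1/(20\beta)$. Let $T$ be the least power of two with $T\ge C_2\gamma\Lambda^5$, so that $T=\tO(\gamma)$. The algorithm stores block diagonal Hamiltonians $H_t$ on $\C^N$. They define the unnormalized states
\[
Z_t=e^{H_t}=X_t\oplus Y_t\oplus z_t .
\]
Start with $H_{-1}=H_0=-(\log N)I$.

Call the $X$ side \emph{large} if $d_X>T$, and \emph{small} otherwise. On a large side, we apply Theorem~\ref{thm:track} to $S_t=X_t^{1/2}$, using Proposition~\ref{prop:exp} for products. On a small side, we compute each block of $X_t^{1/2}$ by scaling and squaring. Its columns give a factored matrix satisfying (i)--(iii) with $\widehat X_t=X_t$ and $v_t=0$. The $Y$ side is treated in the same way. A request for index $-1$ means a request for index $0$.

\medskip\noindent\textbf{Algorithm 1.} For $t=1,\dots,T$:
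\begin{enumerate}
\item Form the dyadic average $\displaystyle\overline H_t=\frac1{\nu(t)+1}\sum_{l=0}^{\nu(t)}H_{t-2^l}$.
\item Estimate $\Tr e^{\overline H_t}$ to additive error $0.1$. Set $\theta_t=0.1$ if the estimate exceeds $1.5$, set $\theta_t=-0.1$ if it is below $0.6$, and set $\theta_t=0$ otherwise.
\item Make fresh requests for indices $t-1$ and $t-2$ on both sides. Form the factored matrices $X^{(t)}=2\widetilde X_{t-1}-\widetilde X_{t-2}$ and $Y^{(t)}=2\widetilde Y_{t-1}-\widetilde Y_{t-2}$.
\item Evaluate \eqref{eq:F} at $X^{(t)}\oplus Y^{(t)}\oplus(2z_{t-1}-z_{t-2})$, replacing $\Phi(Y^{(t)})$ and $\Psi(X^{(t)})$ by the sums $\sum_iM_i$ from Theorem~\ref{thm:sampler}. Call the result $\widehat G_t$.
\item Set $\displaystyle H_t=\overline H_t-\theta_tI+\frac\eta{\nu(t)+1}\widehat G_t$.
\end{enumerate}
Return
\[
X^{\rm out}=\frac{\sum_tX_t}{\sum_t\Tr X_t},\qquad Y^{\rm out}=\frac{\sum_tY_t}{\sum_t\Tr Y_t},\qquad \widehat\val=\frac{\sum_tz_t}{\sum_t\Tr X^{(t)}}-2 .
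\]

We will see that the trace in Step 2 is at most $2$. On a large side, we estimate it from the values $\|e^{\overline H_t/2}g\|^2$ for probes on that side. These have bounded variance, so a median of means with $O(\Lambda)$ probes suffices.

Define the intended feedback, its error, and the total movement by
\[
G_t=\cF(2Z_{t-1}-Z_{t-2}),\qquad \zeta_t=\widehat G_t-G_t,\qquad
\cV=\sum_{t=1}^T\sum_{l=0}^{\nu(t)}\|Z_t^{1/2}-Z_{t-2^l}^{1/2}\|_F^2 .
\]

\subsection{Stochastic History and Feedback Error}

To avoid conditioning on future success, we analyze a \emph{repaired run}, a device also used in~\cite[Section 5.5]{BDGV26}. Whenever a product, trace estimate, deflation or pilot violates its guarantee, its output is replaced by a valid one. If $\|\zeta_t\|>\beta$, then $\widehat G_t$ is replaced by $G_t$. The actual and repaired runs agree until the first replacement, whose probability we bound in Section~\ref{sec:proof}. Let $\E_t$ denote expectation given everything up to and including Step 2 of round $t$.

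Call round $t$ \emph{low} if $\theta_t<0$, and let $T_{\rm low}$ count the low rounds.

\begin{lemma}[Trace control]\label{lem:trace}
In every round, $\Tr e^{\overline H_t}\le2$, $\Tr Z_t\le2$ and $\theta_t(\Tr Z_t-1)\ge0$. In a low round, $\theta_t(\Tr Z_t-1)\ge0.01$. In any other round, $\Tr Z_t\ge0.45$.
\end{lemma}

\begin{proof}
By induction and convexity of $\Tr\exp$, we have $\Tr e^{\overline H_t}\le2$. Also $\|G_t\|\le18\le\beta$, so $\|\eta\widehat G_t\|\le0.1$. The feedback therefore changes the trace by a factor between $e^{-0.1}$ and $e^{0.1}$. For $\theta_t=0.1$, $0$ and $-0.1$, the trace of $Z_t$ lies respectively in
\[
[1.4e^{-0.2},\,2],\qquad[0.5e^{-0.1},\,1.6e^{0.1}],\qquad(0,\,0.7e^{0.2}].
\]
All claims follow.
\end{proof}

\begin{lemma}[Feedback]\label{lem:feedback}
In each round, $\widehat G_t$ is replaced with negligible conditional probability. There are predictable numbers $u_t$ such that
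\[
\|\zeta_t\|\le\beta,\qquad \|\E_t\zeta_t\|+\|\E_t\zeta_t^2\|\le u_t,\qquad \sum_tu_t\le\beta(1+\cV).
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the total weight of $X^{(t)}$ and $Y^{(t)}$. Let $v_t$ now denote the sum of the variance bounds for the two sides, with $v_{-1}=v_0$. Before $\widehat G_t$ is replaced, its error has four parts:
\begin{itemize}
\item Probe error, which has mean zero and second moment $O(v_{t-1}+v_{t-2})I$. This is Theorem~\ref{thm:track}(ii), applied to $W$ and to the trace.
\item Numerical error, of norm $O(1/T)$.
\item The bias in \eqref{eq:atoms}, of norm $O(\omega\sqrt\Lambda/T)$.
\item The centered sums $\sum_i(M_i-\E M_i)$. Given the lists and pilots, they have mean zero and second moment $O(\omega^2\Lambda/T)I$.
\end{itemize}
Since $\E_t\omega^2=O(\Lambda^2)$, inequality \eqref{eq:squares} gives
\begin{equation}\label{eq:ut}
\|\E_t\zeta_t\|+\|\E_t\zeta_t^2\|=O(v_{t-1}+v_{t-2}+\Lambda^3/T).
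\end{equation}

Except with negligible probability, $\omega=O(\Lambda^2)$. By \eqref{eq:skew}, the first two parts together have norm $O(1+\omega)$. By \eqref{eq:atoms} and Lemma~\ref{lem:conc}, the fourth has norm $O(\omega\Lambda)$ except with negligible probability. For large $C_1$, the event $\|\zeta_t\|>\beta$ is thus negligible, and in particular has probability at most $1/T$. By \eqref{eq:trunc}, the replacement preserves \eqref{eq:ut} up to a constant.

Let $u_t$ be the resulting bound. By \eqref{eq:vsum}, $\sum_tu_t=O(\cV+\Lambda^3)$, with a constant independent of $C_1$.
\end{proof}

\subsection{Regret Decomposition}

By \eqref{eq:skew}, every density matrix $U$ on $\C^N$ satisfies
\begin{equation}\label{eq:decomp}
\Bigl\langle\cF\Bigl(\sum_tZ_t\Bigr),U\Bigr\rangle
=\sum_t\ip{\widehat G_t}{U-Z_t}+\sum_t\ip{\cF(Z_t)-G_t}{U-Z_t}+\sum_t\ip{\zeta_t}{Z_t-U}.
\end{equation}
The three sums are the observed regret, the prediction error and the sampling error. The bound on the first contains a negative multiple of $\cV$, which will absorb the movement terms in the other two.

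\begin{lemma}[Observed regret]\label{lem:regret}
$\displaystyle\eta\sum_t\ip{\widehat G_t}{U-Z_t}\le(L+1)\log N-\cV-0.01\,T_{\rm low}$.
\end{lemma}

\begin{proof}
Let $D(P\|Q)=\Tr[P(\log P-\log Q)-P+Q]$. For scalars $p\ge0$ and $q>0$, the inequality $\log x\le x-1$ at $x=\sqrt{q/p}$ gives $p\log(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$, with equality at $p=0$. Sum this over pairs of eigenvalues, weighted by the squared overlaps of their eigenvectors. This shows that
\begin{equation}\label{eq:klein}
D(P\|Q)\ge\|P^{1/2}-Q^{1/2}\|_F^2 .
\end{equation}
Direct expansion gives
\[
\ip{H_t-H_{t-2^l}}{U-Z_t}=D(U\|Z_{t-2^l})-D(U\|Z_t)-D(Z_t\|Z_{t-2^l}).
\]
Sum over $0\le l\le\nu(t)$. By Steps 1 and 5, the left side becomes
\[
\eta\ip{\widehat G_t}{U-Z_t}+(\nu(t)+1)\theta_t(\Tr Z_t-1).
\]
Now sum over $t$. For fixed $l$, the index $t$ runs through the multiples of $2^l$. The first two divergences telescope to $D(U\|Z_0)-D(U\|Z_T)\le\log N$. Finish with \eqref{eq:klein} and Lemma~\ref{lem:trace}.
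\end{proof}

\begin{lemma}[Prediction error]\label{lem:predict}
$\displaystyle\sum_t\ip{\cF(Z_t)-G_t}{U-Z_t}\le36+24\cV$.
\end{lemma}

\begin{proof}
Put $\Delta_t=\cF(Z_t-Z_{t-1})$. Then $\Delta_0=0$ and $\cF(Z_t)-G_t=\Delta_t-\Delta_{t-1}$. By summation by parts and \eqref{eq:skew}, the sum equals
\[
\ip{\Delta_T}{U-Z_T}+\sum_{t<T}\ip{\Delta_t}{Z_{t+1}-Z_t}\le36+3\sum_t\|Z_t-Z_{t-1}\|_1^2 .
\]
The identity $P^2-Q^2=P(P-Q)+(P-Q)Q$ and the trace bound give $\|Z_t-Z_{t-1}\|_1^2\le8\|Z_t^{1/2}-Z_{t-1}^{1/2}\|_F^2$.
\end{proof}

The error $\zeta_t$ need not be small in operator norm, and $Z_t$ depends on it. The next lemma handles this dependence through the second moment of $\zeta_t$.

\begin{lemma}[Sampling error]\label{lem:noise}
Except with negligible probability, all density matrices $U$ satisfy
\[
\sum_t\ip{\zeta_t}{Z_t-U}\le4\sum_tu_t+5\beta\Lambda .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:conc} gives $-\sum_t\zeta_t\preceq(\sum_tu_t+\beta\Lambda)I$, which bounds the terms containing $U$.

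For the other terms, fix $t$ and put $a=\eta/(\nu(t)+1)$, $H^\circ=H_t-a\zeta_t$ and $Z^\circ=e^{H^\circ}$. This is the update with feedback $G_t$, so it is determined before Step 3. The proof of Lemma~\ref{lem:trace} gives $\Tr Z^\circ\le2$. The function $f(x)=\Tr e^{H^\circ+x\zeta_t}$ is convex, so
\[
a\ip{\zeta_t}{Z_t}=af'(a)\le f(2a)-f(a),\qquad f(a)\ge f(0)+a\ip{\zeta_t}{Z^\circ}.
\]
Since $2a\|\zeta_t\|\le1$, the Golden--Thompson inequality gives
\[
f(2a)\le\ip{e^{2a\zeta_t}}{Z^\circ}\le f(0)+2a\ip{\zeta_t}{Z^\circ}+4a^2\ip{\zeta_t^2}{Z^\circ}.
\]
Hence $\ip{\zeta_t}{Z_t}\le\chi_t:=\ip{\zeta_t+4\eta\zeta_t^2}{Z^\circ}$.

As $4\eta\beta\le1$, we have $|\chi_t|\le4\beta$ and $\E_t\chi_t\le2u_t$. Cauchy--Schwarz gives $\chi_t^2\le8\ip{\zeta_t^2}{Z^\circ}$, so $\E_t\chi_t^2\le16u_t$. The scalar case of Lemma~\ref{lem:conc} yields $\sum_t\chi_t\le3\sum_tu_t+4\beta\Lambda$.
\end{proof}

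\subsection{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Accuracy.} Insert Lemmas~\ref{lem:regret}--\ref{lem:noise} into \eqref{eq:decomp} and maximize over $U$. Using $1/\eta=20\beta$, $\sum_tu_t\le\beta(1+\cV)$ and $24+4\beta\le10\beta$, we obtain
\begin{equation}\label{eq:master}
\lambda_{\max}\Bigl(\cF\Bigl(\sum_tZ_t\Bigr)\Bigr)+10\beta\cV+\frac\beta5T_{\rm low}=O(\beta\Lambda^2).
\end{equation}
The eigenvalue is nonnegative by \eqref{eq:skew}. Therefore $\cV$ and $T_{\rm low}$ are $O(\Lambda^2)$, and Lemma~\ref{lem:trace} gives $\sum_t\Tr Z_t\ge T/3$. The normalized sum $\overline Z$ of the $Z_t$ thus satisfies $\cF(\overline Z)\preceq O(\Lambda^5/T)I$. By Lemma~\ref{lem:sym}, the output gap is $O(\Lambda^5/T)$, and both $\sum_t\Tr X_t$ and $\sum_t\Tr Y_t$ are at least $T/36$.

For the value, consider the scalar errors $\Tr X^{(t)}-\Tr(2X_{t-1}-X_{t-2})$. They exceed $\beta$ in absolute value with negligible probability. Once set to zero on that event, they obey the bounds of Lemma~\ref{lem:feedback}, by the same proof. Lemma~\ref{lem:conc} with both signs gives
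\[
\sum_t\Tr X^{(t)}=\sum_t\Tr X_t+O(\beta\Lambda^2).
\]
Since $\sum_tz_t\le2T$, Lemma~\ref{lem:sym} gives $|\widehat\val-\val|=O(\Lambda^5/T)$. For large $C_2$, both errors are at most $1/(2\gamma)$.

\emph{Probability of a repair.} It remains to check the hypotheses of Proposition~\ref{prop:exp}. Suppose the $X$ side is large, and let $M_{t,i}$ be the matrices sampled for it in round $t$. Apply Lemma~\ref{lem:conc} to the squares $M_{t,i}^2$, omitting rounds in which the weight bound $\omega=O(\Lambda^2)$ fails. Each square has norm $O(\Lambda^4)$. By \eqref{eq:atoms}, their conditional means sum to at most $O(\Lambda^5)I$. Hence, except with negligible probability,
\begin{equation}\label{eq:global}
\sum_{t,i}M_{t,i}^2\preceq\Gamma I,\qquad \Gamma=O(\Lambda^5).
\end{equation}
Before the first repair, the $X$ block of each $H_t$ and $\overline H_t$ is a multiple of $I$ plus a combination of these at most $nT^2$ matrices. The coefficients lie in $[0,\eta]$, by induction from Steps 1 and 5. These Hamiltonians have norm at most $\log N+0.2T$, and they are $\preceq(\log2)I$ by Lemma~\ref{lem:trace}. Thus Proposition~\ref{prop:exp} applies as long as the partial sums in \eqref{eq:global} obey the bound. The same holds on the $Y$ side.

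Every possible first repair therefore has negligible probability. There are $(NT)^{O(1)}$ failure events in all, so for large $C_0$ their total probability is at most $\delta/2$. A run that exceeds the time bound below or meets an undefined operation is aborted.

\emph{Runtime.} A large $X$ side uses $\tO(T)$ exponential--vector products and $T$ calls to Theorem~\ref{thm:sampler}. Each costs $\tO(n\sigma T^2)$. Storing the Hamiltonians and lists fits within the resulting bound $\tO(n\sigma T^3)$. A small $X$ side spends $\tO(nd_X^2)$ per round on its blocks and $\tO(n\sigma d_XT)$ on sampling. Since $d_X\le T$, its total is $\tO(n\sigma d_XT^2)$. Adding the two sides gives \eqref{eq:time}.

\emph{Explicit factors.} Put $S_t=X_t^{1/2}$ and $k=\lceil\sqrt T\rceil$. Lemma~\ref{lem:deflate} gives projections $\Pi_t$ of rank $O(k\Lambda)$ with $\|S_t\Pi_t^\perp\|^2\le3/k$. With fresh probes, form
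\[
X'=\sum_{t=1}^TS_t\Bigl(\Pi_t+\frac1k\sum_{i=1}^k\Pi_t^\perp g_{t,i}g_{t,i}^\dagger\Pi_t^\perp\Bigr)S_t .
\]
This is a sum of $\tO(T^{3/2})$ positive semidefinite rank-one matrices, and it takes $\tO(T^{3/2})$ products to compute. Numerical errors change it by at most $1$ in trace norm.

The matrix $\Psi(X'-\sum_tX_t)$ is a sum of $kT$ independent centered terms. By Lemma~\ref{lem:var}, their second moments sum to at most $(6T/k^2)I\preceq6I$. Each has norm $O(\Lambda)$ except with negligible probability. By \eqref{eq:trunc} and Lemma~\ref{lem:conc}, the sum has norm $O(\Lambda^2)$, again except with negligible probability. The same argument gives $|\Tr X'-\sum_t\Tr X_t|=O(\Lambda^2)$. Since $\sum_t\Tr X_t\ge T/36$, using $X'/\Tr X'$ changes the gap by $O(\Lambda^2/T)\le1/(4\gamma)$. The $Y$ side is identical.
\end{proof}

\begin{corollary}[End-to-end SDP solver]
Consider \eqref{eq:primal}--\eqref{eq:dual} under the assumptions of the introduction. Suppose the constraint is block diagonal with blocks of size at most $d\le m$. With probability at least $1-\delta$, an $\varepsilon$-solution and an additive-$\varepsilon$ estimate of $\OPT$ can be computed in time
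\[
\tO\bigl(n\sigma\gamma^3+m\sigma\gamma^2\min\{d,\gamma\}\bigr),\qquad \gamma=Rr/\varepsilon,\quad \sigma=\lceil s\rho^2\rceil\le s.
\]
With $\gamma^{3.5}$ in place of $\gamma^3$ in the first term, the solution is returned as $\tO(\gamma^{1.5})$ explicit rank-one terms.
\end{corollary}

\begin{proof}
Solve each game in Proposition~\ref{prop:reduction} by Theorem~\ref{thm:main}, with accuracy parameter $12\gamma$ and block sizes $n+1$ and $d$. Divide the failure probability equally among the games.
\end{proof}

\end{document}
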